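# One Scalar Equation Is Enough: Superlinear Convergence and Hessian Recovery for Apollo and the Weak DFP Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the diagonal matrix maintained by the Apollo optimizer converges to the Hessian when the Hessian is diagonal. The matrix is fitted to one scalar equation per step, the weak secant equation, and there are runs on which it stays wrong forever. We prove that, with exact gradients and no momentum, such runs are unstable as long as the rectifier is inactive. Near a nondegenerate minimizer with diagonal Hessian, the method therefore converges Q-superlinearly with probability one, in every dimension. The same holds for the weak DFP method of Dennis and Wolkowicz with an arbitrary positive definite Hessian. On diagonal quadratics the result is global: with a one-sided rectifier and a stepsize above a sharp threshold, the whole Hessian is recovered. Apollo's absolute value breaks this guarantee. On a strictly convex quadratic, from zero initialization and an open set of starting points, its estimate converges to an indefinite matrix.

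## 1 Introduction

Quasi-Newton methods owe their superlinear convergence to the secant equation $B_{t+1}s_t=y_t$, which imposes $n$ conditions per step in dimension $n$. Dennis and Wolkowicz (1993) considered updates that impose only the *weak secant equation* $s_t^TB_{t+1}s_t=s_t^Ty_t$, and Zhu et al. (1999) derived a diagonal version. Ma (2020) built the Apollo optimizer on this diagonal update, adding a stepsize correction, momentum and a rectified absolute value.

Apollo is motivated by the idea that $B_t$ approximates the Hessian $H$. However, the convergence proofs in Ma (2020) assume a monotonicity property of the preconditioner and do not use the formula that updates it. Classical theory does not fill the gap. Superlinear convergence requires $\|(B_t-H)s_t\|=o(\|s_t\|)$ (Dennis and Moré, 1974), while a weak update yields only $s_t^T(B_t-H)s_t=o(\|s_t\|^2)$, in which errors of opposite signs can cancel. Indeed the simplest weak secant method, that of Barzilai and Borwein (1988), fails to be superlinear on an open set of quadratics in every dimension $n\ge4$ (Li et al., 2026).

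In this work, we show that the cancellation almost never persists for Apollo's update or for the weak DFP update (§3). To our knowledge, these are the first superlinear convergence theorems in arbitrary dimension for least-change updates that impose only the weak secant equation along their own steps. No line search, extra probing direction or independence condition on the steps is needed. We then show by explicit examples how rectification can make the cancellation stable (§4).

## 2 Backgrounds

In this section, we define the methods and say what "with probability one" means. Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Weak Secant Methods

Let $g_t=\nabla f(\theta_t)$ and $y_t=g_{t+1}-g_t$. We study the iteration

$$d_t=D_t^{-1}g_t,\qquad \theta_{t+1}=\theta_t-\eta_td_t,\qquad B_{t+1}=B_t-(d_t^Ty_t+d_t^TB_td_t)\,W_t \tag{1}$$

in three forms. Squares, absolute values and maxima act on individual (diagonal) entries, and $\sigma>0$.

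| Method | $B_t$ | $W_t$ | $D_t$ |
|---|---|---|---|
| Apollo | diagonal | $\mathrm{Diag}(d_t^2)/\Vert d_t\Vert_4^4$ | $\max(\lvert B_t\rvert,\sigma)$ |
| Apollo⁺ | diagonal | $\mathrm{Diag}(d_t^2)/\Vert d_t\Vert_4^4$ | $\max(B_t,\sigma)$ |
| Weak DFP | symmetric | $y_ty_t^T/(d_t^Ty_t)^2$ | $B_t$ |

The first row is Algorithm 1 of Ma (2020) for one parameter block, with exact gradients, momentum $\beta=0$ and denominator offset $\epsilon=0$. We return to $\beta$ in §4 and to $\epsilon$ in §6. The second row drops the absolute value. The third, with $\eta_t=1$, is the update of Dennis and Wolkowicz (1993).

The stepsizes are positive and satisfy

$$\sum_t|\eta_t-\eta|<\infty\quad\text{for some }\eta>0, \tag{2}$$

which allows any finite warmup. Because of the stepsize correction in (1), the natural target of $B_t$ is $\eta H$.

Write $\rho_t=\|g_{t+1}\|/\|g_t\|$. Convergence to a nondegenerate minimizer is Q-superlinear exactly when $\rho_t\to0$. A run stops if $g_t=0$, and we count this as superlinear convergence.

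### 2.2 Two Sources of Randomness

We consider two models.

- **(I) Random initialization.** The stepsize is constant, and $(\theta_0,B_0)$ has a density.
- **(II) Random stepsizes.** The pair $(\theta_0,B_0)$ is fixed. The $\eta_t$ are independent, have no atoms, and satisfy (2) almost surely.

Model (II) covers Apollo's initialization $B_0=0$. The perturbations may be arbitrarily small and may decay arbitrarily fast.

### 2.3 The Problem of Stalls

Take $f(\theta)=\|\theta\|^2/2$ on $\mathbb R^2$, with $\eta_t=1$, $\sigma<2/3$, $B_0=\mathrm{Diag}(2,2/3)$ and $d_0=(1,\sqrt3)$. Each step multiplies the two gradient coordinates by $1/2$ and $-1/2$, and the weak secant equation already holds. Hence $B_t=B_0$ and $\rho_t=1/2$ forever.

We call such a state a *stall*. Stalls exist with $B$ arbitrarily close to $H$ (Appendix A), so no superlinear convergence theorem can hold for all nearby initial data.

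## 3 Superlinear Convergence from the Weak Secant Equation

We first treat diagonal quadratics globally (§3.1), then smooth functions locally (§3.2), and then describe the mechanism behind both results (§3.3).

### 3.1 Recovery of a Diagonal Hessian

**Theorem 1** (Diagonal quadratics). *Let $f(\theta)=\frac12\theta^TH\theta$ with $H=\mathrm{Diag}(h)\succ0$.*

*(a) For every $\theta_0,B_0,\sigma$ and every schedule satisfying (2), Apollo and Apollo⁺ either stop or satisfy $\limsup\rho_t<1$.*

*(b) Suppose $\eta h_{\min}\ge2\sigma$. In model (I), assume $D_0\ne\sigma I$ almost surely. In model (II), assume that no coordinate of $\theta_0$ is zero. Then, with probability one, Apollo⁺ satisfies*

$$B_t\to\eta H\qquad\text{and}\qquad\rho_t\to0. \tag{3}$$

*With probability one, Apollo either satisfies (3) or has an index $i$ such that $(B_t)_{ii}<-\eta h_i/2$ for all large $t$.*

Theorem 1 places no upper bound on the stepsize or the condition number (proof in Appendix C). On a diagonal quadratic, Apollo's parameter blocks evolve separately. The theorem thus applies to each block of the parameter-wise algorithm, and a block of size one is fitted exactly at every step.

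### 3.2 Smooth Functions and Full Matrices

**Theorem 2** (Local superlinear convergence). *Let $f$ be $C^3$ near $\theta^*$, with $\nabla f(\theta^*)=0$ and $H=\nabla^2f(\theta^*)\succ0$. Consider either weak DFP with arbitrary $H$, or Apollo or Apollo⁺ with diagonal $H$ and $\eta h_{\min}>\sigma$. There is $\delta>0$ such that every run with*

$$\|\theta_0-\theta^*\|+\|B_0-\eta H\|+\sum_t|\eta_t-\eta|<\delta \tag{4}$$

*converges to $\theta^*$. If (4) holds almost surely, the convergence is Q-superlinear with probability one in model (II). The same is true in model (I) when $f$ is real analytic.*

In particular, for analytic $f$, the unmodified weak DFP method with unit steps is Q-superlinear from almost every nearby initialization. For Apollo, the Hessian has to be diagonal only at $\theta^*$ (proof in Appendix C).

### 3.3 Instability of Stalls

The proofs have two main parts. First, we show that a convergent run on which the rectifier is inactive is either superlinear or approaches a compact set of stalls with a common rate (Appendix A). The difficulty is that the increments of $B_t$ are only known to be square summable, so slow drift must be ruled out.

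Second, at any stall the weak secant residual $R$ and one companion quantity $S$ obey a closed linearized system,

$$\begin{pmatrix}\dot R^+\\ \dot S^+\end{pmatrix}=\begin{pmatrix}2-c&1\\-c&1\end{pmatrix}\begin{pmatrix}\dot R\\ \dot S\end{pmatrix},\qquad 0<c<4. \tag{5}$$

Here a dot denotes a first variation and $+$ denotes the next step. The determinant is $2$ regardless of the dimension, the Hessian and the stall, and both eigenvalues lie outside the unit circle. Runs that approach stalls therefore have probability zero (Appendix B).

## 4 Examples

We now show that the qualifications in Theorem 1 are needed. All examples are verified analytically in Appendix D.

### 4.1 Rectification

**Theorem 3** (Stable wrong limits). *Let $f$ be as in Theorem 1 and let $\eta_t\equiv\eta$.*

*(a) Whenever $\sigma<\eta h_{\min}<2\sigma$, there is a nonempty open set of $(\theta_0,B_0)$, with $D_0\ne\sigma I$, on which Apollo and Apollo⁺ satisfy $\rho_t\to\eta h_{\min}/\sigma-1>0$.*

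*(b) Let $20\eta\ge2\sigma$ and $\delta>0$. There are $\Lambda,\Lambda'>20$ and a nonempty open set of $\theta_0\in\mathbb R^4$ with the following property. For $H=\mathrm{Diag}(27,20,\Lambda,\Lambda')$ and $B_0=0$, Apollo's matrix $B_t/\eta$ converges to a limit within $\delta$ of*

$$\mathrm{Diag}(36,\,-16,\,\Lambda,\,\Lambda'),$$

*and $\rho_t$ converges to a limit within $\delta$ of $1/4$.*

Part (a) shows that the constant $2$ in Theorem 1(b) cannot be lowered for any diagonal Hessian. Part (b) shows that the second alternative for Apollo occurs, even from its own initialization. The reason is that the absolute value reverses the feedback on a negative entry: raising that entry of $B_t$ lowers the corresponding entry of $D_t$.

### 4.2 Momentum

With momentum, Apollo sets $m_{t+1}=\beta_tm_t+(1-\beta_t)g_{t+1}$, where $\beta_t\to\beta$. It then uses $d_t=D_t^{-1}m_t$ and $y_t=m_{t+1}-m_t$ in (1).

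**Proposition 4.** *Let $f$ be as in Theorem 1, $\eta h_{\min}>\sigma$ and $0<\beta<1$. On no infinite run of Apollo or Apollo⁺ with momentum does $B_t$ converge to $\eta H$.*

Thus the restriction to $\beta=0$ is necessary for (3).

## 5 Related Work

**Weak Secant Methods.** For the least-change weak updates of Dennis and Wolkowicz (1993) and Zhu et al. (1999), the bounded deterioration argument of Broyden et al. (1973) gives local linear convergence when the Hessian lies in the chosen class of matrices. Our Lemma 5 is that argument. Andrei (2019) proved linear convergence of another diagonal weak secant method with a line search. We know of no earlier superlinear rate for these updates.

**The Barzilai–Borwein Method.** Restricting $B_t$ to multiples of the identity gives this method. It converges on all strictly convex quadratics (Raydan, 1993), superlinearly from almost every start when $n=2$ (Barzilai and Borwein, 1988; Dai, 2013), and only linearly on some open sets when $n\ge4$ (Li et al., 2026). The two-dimensional analysis is the closest predecessor of ours: its characteristic polynomial $\zeta^2-\zeta+2$ is that of (5) with $c=1$. Stalls also resemble the two-step zigzags of steepest descent found by Akaike (1959).

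**Hessian Estimation with More Information.** Li et al. (2022) obtained superlinear convergence on uniformly convex separable functions with diagonal BFGS updates, which use all components of $y_t$. Li and Yuan (2026) bound the error of coordinatewise secant updates under a coverage assumption. Leventhal and Lewis (2011) and Stich et al. (2016) learn the Hessian from scalar measurements along freshly sampled random directions. In our setting, each direction is determined by the current estimate.

**Avoidance of Unstable Points.** Appendix B follows the strategy used for saddle points (Pemantle, 1990; Lee et al., 2019; Muşat and Boumal, 2026), and uses indefinite quadratic forms as in Lewowicz (1980). We give a direct proof because our runs need not converge to a single stall, and our noise has no lower bound.

## 6 Conclusion and Extensions

We have shown that one scalar equation per step suffices for superlinear convergence, and for recovery of a diagonal Hessian, outside an event of probability zero. The results are asymptotic and assume exact gradients. We close with one extension and the questions that remain.

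**Positive Offset.** For $\epsilon>0$, Apollo multiplies the correction of $B_t$ by a factor in $(0,1)$. On a diagonal quadratic, (7) below then shows that $\|B_t-\eta H\|$ increases by at most $O(|\eta_t-\eta|)$ per step. Finitely many steps depend continuously on $\epsilon$. Hence, whenever the run with $\epsilon=0$ satisfies (3), we have $\limsup_t\|B_t-\eta H\|\to0$ as $\epsilon\to0$.

**Open Questions.** We do not know whether Apollo⁺ satisfies (3) when $B_0=0$, the stepsize is constant and only $\theta_0$ is random. We also leave open the typical superlinear rate, and the behavior of the diagonal estimate when $H$ is not diagonal.

## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.
- N. Andrei. A diagonal quasi-Newton updating method for unconstrained optimization. *Numer. Algorithms* 81, 2019.
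- J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.
- C. G. Broyden, J. E. Dennis and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.
- Y.-H. Dai. A new analysis on the Barzilai–Borwein gradient method. *J. Oper. Res. Soc. China* 1, 2013.
- J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* 28, 1974.
- J. E. Dennis and H. Wolkowicz. Sizing and least-change secant methods. *SIAM J. Numer. Anal.* 30, 1993.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
- D. Leventhal and A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization* 60, 2011.
- J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations* 38, 1980.
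- D. Li, X. Jiang and M. Hong. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
- D. Li, X. Wang and J. Huang. Diagonal BFGS updates and applications to the limited memory BFGS method. *Comput. Optim. Appl.* 81, 2022.
- X. Li and Y. Yuan. Error bounds for diagonal metric updates from secant information. arXiv:2612.36227, 2026.
- X. Ma. Apollo: An adaptive parameter-wise diagonal quasi-Newton method for nonconvex stochastic optimization. arXiv:2009.13586, 2020.
- A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13, 1993.
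- S. U. Stich, C. L. Müller and B. Gärtner. Variable metric random pursuit. *Math. Program.* 156, 2016.
- M. Zhu, J. L. Nazareth and H. Wolkowicz. The quasi-Cauchy relation and diagonal updating. *SIAM J. Optim.* 9, 1999.

# Appendix

## A Limiting Behavior of a Run

We first fix the notation. Translate so that $\theta^*=0$. Dividing $B_t$, $\sigma$ and $\eta_t$ by $\eta$ leaves the iterates unchanged, as in Theorem 1 of Ma (2020), so we take $\eta=1$. Weak DFP is invariant under linear changes of variables, so for that method we take $H=I$ and set $\sigma=0$.

Let $\mathcal S$ be the space of diagonal or of symmetric matrices, according to the method, and let $\Pi$ be the orthogonal projection onto it. In both cases, every element of $\mathcal S$ commutes with $H$. Put $W(v)=\Pi(vv^T)/\|\Pi(vv^T)\|^2$. For unit $v$ and $X\in\mathcal S$,

$$v^TW(v)v=1,\qquad \langle X,W(v)\rangle=\|W(v)\|^2\,v^TXv,\qquad1\le\|W(v)\|\le\sqrt n, \tag{6}$$

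and consequently

$$\|X-(v^TXv)W(v)\|^2=\|X\|^2-(v^TXv)^2\|W(v)\|^2. \tag{7}$$

Write

$$E_t=B_t-H,\qquad u_t=g_t/\|g_t\|,\qquad v_t=d_t/\|d_t\|,\qquad R_t=v_t^TE_tv_t.$$

Let $\varepsilon_t=|\eta_t-1|$ for quadratic $f$, and $\varepsilon_t=|\eta_t-1|+\|\theta_t\|+\|\theta_{t+1}\|$ otherwise. Then $y_t=-(H+O(\varepsilon_t))d_t$, near the origin in the second case, so

$$E_{t+1}=E_t-R_tW(v_t)+O\big(\varepsilon_t(1+\|E_t\|)\big),\qquad g_{t+1}=(I-HD_t^{-1})g_t+O(\varepsilon_t\|d_t\|). \tag{8}$$

The letter $C$ denotes constants independent of time.

**Lemma 5.** *If $\sum\varepsilon_t<\infty$, then $B_t$ is bounded, $\sum R_t^2<\infty$, and $B_{t+1}-B_t\to0$.*

*Proof.* By (7) and (8), $1+\|E_{t+1}\|\le(1+C\varepsilon_t)(1+\|E_t\|)$, so $E_t$ is bounded. It follows that $\|E_{t+1}\|^2\le\|E_t\|^2-R_t^2+C\varepsilon_t$. Sum over $t$. ∎

For $B\in\mathcal S$ with $B\succ\sigma I$, let $M=I-HB^{-1}$. This matrix is symmetric, commutes with $B$, and satisfies $M\prec I$ and $E=BM$. A **stall of rate $\rho>0$** is a pair $(v,B)$ with $\|v\|=1$ and

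$$M^2v=\rho^2v,\qquad v^TEv=0.$$

Write $v=v_++v_-$ with $Mv_\pm=\pm\rho v_\pm$. Then $v_+^TBv_+=v_-^TBv_-$, so both parts are nonzero and $\rho<1$. The unit vector $\bar v=Mv/\rho=v_+-v_-$ gives another stall $(\bar v,B)$. For every small $\rho$, an example is

$$M=\mathrm{Diag}(\rho,-\rho,\rho,\dots,\rho),\qquad v\propto(\sqrt{-E_{22}},\sqrt{E_{11}},0,\dots,0). \tag{9}$$

Call an infinite run **regular** if $\sum\|\theta_t\|<\infty$ and $\liminf\lambda_{\min}(B_t)>\sigma$. On such a run, $D_t=B_t$ for large $t$.

**Lemma 6.** *On a regular run, the eigenvalues of $M_t$ converge, and $\rho_t$ converges to some $\rho$. If $\rho>0$, every limit point of $(v_t,B_t)$ is a stall of rate $\rho$.*

*Proof.* Let $\mu_t\in\mathbb R^n$ list the diagonal entries of $M_t$, or its ordered eigenvalues in the case of weak DFP. The corresponding eigenvalues of $E_t$ are $e_i(\mu_t)$, where $e_i(\mu)=h_i\mu_i/(1-\mu_i)$. By Lemma 5, $\mu_t$ eventually stays in a compact subset of $(-\infty,1)^n$, and $\mu_{t+1}-\mu_t\to0$.

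Choose a limit point $\mu^*$ for which the number of distinct values $|\mu_i^*|$ is as large as possible. Call these values $\ell_1<\dots<\ell_m$, and put $I_k=\{i:|\mu_i^*|=\ell_k\}$. Let $U\subset(-\infty,1)^n$ be a closed ball around $\mu^*$ on which the nonzero entries of $\mu^*$ keep their signs. Take its radius below a third of every gap $\ell_{k+1}-\ell_k$. Define

$$N_k(\mu)=\sum_{i\in I_1\cup\dots\cup I_k}e_i(\mu)^2.$$

Consider any time interval $J$ with large starting time $T$ on which $\mu_t\in U$.

*Step 1: the gradient spends little time shared between groups.* Fix $k<m$, and let $P_t$ be the spectral projection of $M_t$ belonging to $I_1\cup\dots\cup I_k$. Put

$$p_t=\|P_tu_t\|,\qquad q_t=\|(I-P_t)u_t\|,\qquad\alpha_t=|R_t|+\varepsilon_t.$$

The spectral gap gives $\|P_{t+1}-P_t\|\le C\alpha_t$ within $J$. By (8), there are constants $0<a<a'$ such that

$$\rho_tp_{t+1}\le ap_t+C\alpha_t,\qquad\rho_tq_{t+1}\ge a'q_t-C\alpha_t.$$

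Let $\chi=a/a'<1$, and recall that $p_t^2+q_t^2=1$. If $p_t\le q_t$, then

$$p_{t+1}/q_{t+1}\le\chi\,p_t/q_t+C\alpha_t<1.$$

So once $p_t\le q_t$ holds, it holds for the rest of $J$. As long as $q_{t+1}<p_{t+1}$, the same two bounds give

$$q_t/p_t\le\chi\,q_{t+1}/p_{t+1}+C\alpha_t.$$

Iterate the first recursion forward and the second backward. Since $\sum\alpha_t^2<\infty$, Young's convolution inequality yields

$$\sum_{t\in J}\min(p_t,q_t)^2\le C, \tag{10}$$

with $C$ independent of $J$.

*Step 2: each $N_k$ is almost conserved on $J$.* Because of the gap, $N_k=\|PE\|^2$ is a smooth function of $E$, with gradient $2PE\in\mathcal S$. By (6) and (8),

$$|N_k(\mu_{t+1})-N_k(\mu_t)|\le C\big(|R_t|\,|v_t^TP_tE_tv_t|+R_t^2+\varepsilon_t\big).$$

Since $P_t$ commutes with $B_t$, we have $|v_t^TP_tE_tv_t|\le Cp_t^2$. The same quantity equals $|R_t-v_t^T(I-P_t)E_tv_t|$, which is at most $|R_t|+Cq_t^2$. By (10), the total variation of $N_k$ on $J$ is therefore at most

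$$C\sup_{t\ge T}|R_t|+C\sum_{t\ge T}(R_t^2+\varepsilon_t),$$

which tends to zero as $T\to\infty$. For $k=m$, this bound follows directly from (7) and (8).

*Step 3: $\mu_t\to\mu^*$.* Suppose not, and take $U$ so small that $\mu_t$ leaves it infinitely often. Apply Step 2 to intervals that start along a subsequence tending to $\mu^*$ and end just before the next exit. We obtain a limit point $\mu\in\partial U$ with $N_k(\mu)=N_k(\mu^*)$ for all $k$.

By the choice of $\mu^*$, the modulus $|\mu_i|$ is constant on each $I_k$. If $\ell_k>0$, the signs on $I_k$ are fixed, and $\sum_{i\in I_k}e_i(\mu)^2$ is strictly increasing in this modulus. If $\ell_k=0$, the sum vanishes only when the modulus does. Hence $\mu=\mu^*$, a contradiction.

*Step 4: conclusion.* We may now take $J=[T,\infty)$. For each $k<m$, Step 1 shows that $p_t\to0$ or $q_t\to0$. Thus $u_t$ concentrates on the spectral subspace of a single group $I_k$. With $\rho=\ell_k$, we get $\rho_t\to\rho$ and $(M_t^2-\rho^2I)v_t\to0$. Since $R_t\to0$, the lemma follows. ∎

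## B Stalls Are Almost Surely Avoided

### B.1 Linearization

For $\theta$ near $0$ and $B\succ\sigma I$, use the coordinates $z=(r,v,B)$, where $d=rv$ and $\|v\|=1$. Thus $\theta=(\nabla f)^{-1}(rBv)$. For a stepsize $a$, set

$$\bar H=\int_0^1\nabla^2f(\theta-\tau arv)\,d\tau,\qquad B^+=B-v^T(B-a\bar H)v\;\widetilde W,\qquad\tilde v=(B^+)^{-1}(B-a\bar H)v.$$

Here $\widetilde W=W(v)$ for the diagonal methods, and $\widetilde W=\bar Hvv^T\bar H/(v^T\bar Hv)^2$ for weak DFP. While the rectifier is inactive, one step is the map

$$F_a(z)=\big(r\|\tilde v\|,\ \tilde v/\|\tilde v\|,\ B^+\big).$$

Identify a stall with the point $x=(0,v,B)$. These formulas also make sense for small $r\le0$, and are $C^1$ in $(a,z)$ near $(1,x)$. The map $F=F_1$ exchanges $x$ and $\bar x=(0,\bar v,B)$. Let $A_x$ be the derivative of $F^2$ at $x$, and define

$$L(X)=v^TXv+\bar v^TX\bar v-2\rho\,v^TX\bar v,\qquad c=L(W(v)).$$

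**Lemma 7.** *We have $0<c<4$, and the roots $\zeta_1,\zeta_2$ of $\zeta^2-(3-c)\zeta+2$ have modulus greater than one. The eigenvalues of $A_x$ are $\zeta_1^2$, $\zeta_2^2$, and numbers from the set $\{1,\rho^2\}\cup\{\mu_i^2/\rho^2\}$. If a tangent vector $\xi=(0,\dot v,\dot B)$ has $L(\dot B)\ne0$, then $\gamma^{-k}\|A_x^k\xi\|\to\infty$ whenever $0<\gamma<\min_j|\zeta_j|^2$.*

*Proof.* In the diagonal case, $\bar v_i=\pm v_i$ and

$$c=2-2\rho\sum_iv_i^3\bar v_i\Big/\sum_iv_i^4.$$

For weak DFP, $c=1+(v^T\bar v)^2-2\rho\,v^T\bar v$. Both expressions lie in $(0,4)$ and are unchanged when $v$ and $\bar v$ are exchanged. Nonreal roots have modulus $\sqrt2$. A real root with $|\zeta|\le1$ would give $|3-c|=|\zeta|+2/|\zeta|\ge3$, which is false.

The set $\{r=0\}$ is invariant, and the transverse eigenvalue of $A_x$ is $\rho^2$. On this set, up to positive scaling of $g$, the map $F$ is

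$$(g,B)\mapsto\big(Mg/\rho,\ B-R\,W(d)\big),\qquad d=B^{-1}g,\quad R=d^TEd=d^TMg.$$

Keeping $\rho$ fixed, define $S=\rho^{-2}d^TM(M^2-\rho^2I)g$. Then

$$R(Mg/\rho,B)=R(g,B)+S(g,B). \tag{11}$$

Both $R$ and $S$ are homogeneous in $g$ and vanish at $x$ and $\bar x$. Their differentials there, computed at $\|d\|=1$, are therefore unaffected by the scaling.

We have $\dot M=(I-M)\dot BB^{-1}$. Since $M^2-\rho^2I$ annihilates both $g$ and $Md$ at the stall,

$$\dot S=\rho^{-2}v^TM(M\dot M+\dot MM)Bv=v^T(I-M)\dot Bv+\bar v^T(I-M)\dot B\bar v=L(\dot B).$$

Also $\dot B^+=\dot B-\dot R\,W(v)$, so $\dot S^+=\dot S-c\dot R$.

At $\bar x$, with $g$ fixed, the derivative of $R$ in the matrix direction $X$ is

$$\bar v^TX\bar v-2\rho\,v^TX\bar v=L(X)-v^TXv.$$

For $X=W(v)$ this equals $c-1$. Together with (11), we get $\dot R^+=\dot R+\dot S-(c-1)\dot R$. This proves (5), with the same $c$ at $x$ and $\bar x$.

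The functionals $\dot R$ and $\dot S$ are independent. Indeed, $\dot S$ is nonzero and depends only on $\dot B$, while $\dot R\ne0$ for $\dot v=Ev$ and $\dot B=0$. By (5), their common kernel in the tangent space of $\{r=0\}$ is invariant under $A_x$. On the quotient, $A_x$ acts as the square of the matrix in (5). This gives the eigenvalues $\zeta_j^2$ and the growth assertion.

On the common kernel, $\dot R$ vanishes at both steps. There $A_x$ agrees with the derivative of $(g,B)\mapsto(M^2g/\rho^2,B)$, modulo scaling. That derivative is block triangular, with eigenvalues $1$ and $\mu_i^2/\rho^2$. ∎

### B.2 Avoidance

For $j\ge1$, let $K_j$ be the set of stalls such that

- $\rho\ge1/j$ and $(\sigma+1/j)I\preceq B\preceq jI$, and
- no eigenvalue of $A_x$ has modulus in $(1,1+2/j)$.

Each $K_j$ is compact and invariant under $F$.

Suppose a regular run is not superlinear. By Lemma 6, its limit points form a compact set of stalls that share $\rho$ and $\mu$. On this set, $c$ is bounded away from $0$ and $4$. Lemma 7 then gives

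$$\mathrm{dist}(z_t,K_j)\to0\quad\text{for some }j. \tag{12}$$

Fix $K=K_j$. Call a run *$\nu$-captured from $T$* if $\mathrm{dist}(z_t,K)+|\eta_t-1|\le\nu$ for all $t\ge T$.

**Lemma 8.** *There is $\nu>0$ with the following properties.*

*(i) If $\eta_t\equiv1$, the states $z_T$ whose runs are $\nu$-captured from $T$ form a null set.*

*(ii) For fixed $z_T$ and $(\eta_t)_{t>T}$, at most countably many values of $\eta_T$ give a run that is $\nu$-captured from $T$.*

*Proof.* Extend $F_a$ to nonunit $v$ by normalizing $v$ first. This adds a zero eigenvalue to $A_x$ and lets us work in a Euclidean space.

*Step 1: a quadratic form.* Let $\gamma=1+1/j$ and $\hat A=A_x/\gamma$. For $x\in K$, the spectrum of $\hat A$ stays uniformly away from the unit circle. Let $P_u$ and $P_s$ be the spectral projections for the outside and the inside of the circle, and put

$$Q_x(\xi)=\sum_{k\ge1}\|\hat A^{-k}P_u\xi\|^2-\sum_{k\ge0}\|\hat A^kP_s\xi\|^2,$$

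with inverses taken on the range of $P_u$. This form is continuous in $x$, and

$$Q_x(\hat A\xi)-Q_x(\xi)=\|P_u\xi\|^2+\|P_s\xi\|^2\ge\tfrac12\|\xi\|^2. \tag{13}$$

*Step 2: two captured runs.* We claim that there is $\nu_0>0$ with the following property. Suppose two runs $z_t,z_t'$ are $\nu_0$-captured from $T$ and use the same stepsizes from $T$ on. If $z_T'$ and $x\in K$ are both within $\nu_0$ of $z_T$, then

$$Q_x(z_T'-z_T)\le0. \tag{14}$$

Choose $x_t\in K$ within $\nu_0$ of $z_t$, with $x_T=x$. Put $\Delta_t=z_t'-z_t$ and $\varphi_t=Q_{x_t}(\Delta_t)$. Since $F^2$ fixes $K$ pointwise, each of $z_t,z_t',x_t$ moves by at most $C\nu_0$ in two steps.

By (13) and uniform continuity of the derivatives, there is $\delta>0$ such that, for all small $\nu_0$,

$$\|\Delta_t\|\le\delta\quad\Longrightarrow\quad\varphi_{t+2}\ge\gamma^2\varphi_t+\tfrac14\|\Delta_t\|^2.$$

Take $\nu_0\le\delta$ so small that $\|\Delta_t\|\le\delta$ also implies

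$$\|\Delta_{t+2}-\Delta_t\|\le\delta/2,\qquad|\varphi_{t+2}-\varphi_t|\le\delta^2/16.$$

If $\varphi_t>0$ and $\|\Delta_t\|\le\delta$, these inequalities force $\|\Delta_t\|\le\delta/2$, and hence $\|\Delta_{t+2}\|\le\delta$. So $\varphi_T>0$ would make $\varphi_{T+2k}$ grow geometrically while $\Delta_{T+2k}$ stays bounded. This is impossible, and (14) follows.

*Step 3: curves of states.* For (i), consider the curves $a\mapsto(r,v,B+aI)$. Their velocity is $\xi=(0,0,I)$, and $L(I)=2-2\rho\,v^T\bar v>0$ at every stall.

For (ii), consider the curve $a\mapsto F_a(z_T)$. At a captured parameter, its position and velocity are close to $F(x)\in K$ and $\xi=\partial_aF_a(x)|_{a=1}$, for some $x\in K$. This $\xi$ has zero $r$-component and matrix component $\dot B=(v^THv)W(v)$, so $L(\dot B)=c\,v^THv>0$.

In both cases, the pairs $(x,\xi)$ of base points and model velocities form a compact set. By Lemma 7 and (13), $Q_x(\hat A^k\xi)$ increases to infinity for each pair. By compactness, a single $k$ makes it positive for all pairs.

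Now take $\nu\le\nu_0$ small, and push the curve forward by $2k$ steps. At any captured parameter, the image lies within $\nu_0$ of some $x\in K$ for which its velocity has $Q_x>0$. By (14), no other sufficiently close parameter is captured. Captured parameters are thus isolated, and so countable. This proves (ii), and (i) follows from Fubini's theorem. ∎

**Corollary 9.** *In model (II), the probability that the run is regular but not superlinear is zero. The same holds in model (I) if every $(\theta_t,B_t)$ has an absolutely continuous law.*

*Proof.* By (12), such a run is captured by some $K_j$ from some time $T$. For fixed $j$ and $T$, this event has probability zero. In model (II), condition on all stepsizes except $\eta_T$ and use Lemma 8(ii). In model (I), use Lemma 8(i) and the fact that $z\mapsto(\theta,B)$ is a diffeomorphism for small $r>0$. Take the union over $j$ and $T$. ∎

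## C Convergence Analysis

### C.1 Proof of Theorem 1

Let $b_t$ be the diagonal of $B_t$, and put $e_t=b_t-h$ and $\mu_{t,i}=1-h_i/D_{t,i}$. By Lemma 5, $\sigma\le D_{t,i}\le C$. Hence there is $\rho_*\in(0,1)$ with $\mu_{t,i}\le\rho_*$ for all $t$ and $i$.

*Step 1: part (a).* We show that $\limsup\rho_t\le\rho_*$. Otherwise, $(u_t,b_t)$ has a limit point $(u,b)$ with

$$\ell:=\max\{|\mu_i|:u_i\ne0\}>\rho_*.$$

Along the corresponding subsequence, for each fixed $k$, we have $b_{t+k}\to b$ and $u_{t+k}\to\mu^ku/\|\mu^ku\|$. Since $R_{t+k}\to0$,

$$\sum_ie_iD_i^{-2}u_i^2\mu_i^{2k}=0\qquad\text{for all }k\ge1.$$

If $|\mu_i|=\ell$, then $\mu_i<0$, so $b_i\le D_i<h_i$ and $e_i<0$. Dividing by $\ell^{2k}$ and letting $k\to\infty$ gives a contradiction.

*Step 2: no coordinate is left behind.* We claim that

$$g_{t,i}\ne0\text{ for all }t\quad\Longrightarrow\quad\limsup_t|\mu_{t,i}|\le\limsup_t\rho_t. \tag{15}$$

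Otherwise, choose $a,a'$ with $\limsup\rho_t<a<a'<\limsup|\mu_{t,i}|$, and a large $T$ with $|\mu_{T,i}|>a'$. As long as $|\mu_{t,i}|\ge a$, the number $|u_{t,i}|$ grows at each step by at least a fixed factor greater than one. Since it never exceeds one, the sum of $u_{t,i}^2$ over this stretch is at most $C$. Moreover,

$$|b_{t+1,i}-b_{t,i}|\le C(|R_t|+\varepsilon_t)\,u_{t,i}^2.$$

For large $T$, the total movement of $\mu_{t,i}$ during the stretch is therefore less than $a'-a$. The stretch never ends, which contradicts $|u_{t,i}|\le1$.

*Step 3: nondegeneracy.* In model (II), almost surely $\eta_th_i\ne D_{t,i}$ for all $t$ and $i$, so no gradient coordinate ever vanishes. In model (I), we show that absolute continuity is preserved, which has the same consequence.

With unit stepsize and $w=d^2$, one step is

$$g^+=\mu g,\qquad b^+=b-\lambda w,\qquad\lambda=\langle e,w\rangle/\|w\|^2. \tag{16}$$

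Since $\langle b^+,w\rangle=\langle h,w\rangle$, some entry of $b^+$ is at least $h_{\min}>\sigma$. Hence $D_t\ne\sigma I$ for all $t$.

Up to a null set, the states with $D\ne\sigma I$ split into finitely many open pieces. On each piece, every $D_i$ is one of $b_i,-b_i,\sigma$, and not all are $\sigma$. The map (16) is rational on each piece, so it suffices to show that its Jacobian determinant is not the zero rational function. Put

$$\pi_i=\frac{w_i^2}{\|w\|^2},\qquad\kappa_i=\frac{e_iD_i'}{D_i-h_i},\qquad D_i'=\frac{dD_i}{db_i}. \tag{17}$$

Factor (16) as $(g,b)\mapsto(g^+,b)\mapsto(g^+,b^+)$. The first map has determinant $\prod_i\mu_i$. In the second, $w_i=(g_i^+)^2/(D_i-h_i)^2$. Where $\lambda=0$, we have $\partial\lambda/\partial b_i=w_i(1-2\kappa_i)/\|w\|^2$, so the determinant of the second map is

$$1-\langle\nabla_b\lambda,w\rangle=2\sum_i\pi_i\kappa_i.$$

Evaluate these rational formulas at $w=(1,\dots,1)$ and $e=ae^0$, where $e^0$ has nonzero entries with sum zero. As $a\to\infty$, we have $\kappa_i\to1$ and $\mu_i\to1$ whenever $D_i=\pm b_i$. For the other indices, $\kappa_i=0$ and $\mu_i=1-h_i/\sigma\ne0$. The determinant is therefore nonzero for large $a$.

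*Step 4: part (b).* By Steps 1–3, almost surely

$$\liminf_tD_{t,i}\ge\frac{h_i}{1+\rho_*}>\frac{h_i}{2}\ge\sigma\qquad\text{for every }i.$$

So eventually $|b_{t,i}|=D_{t,i}>h_i/2$. The sign of $b_{t,i}$ is eventually constant, because its increments tend to zero. For Apollo⁺ every sign is positive. For Apollo, a negative sign is the second alternative of the theorem.

If all signs are positive, the run is regular by part (a). Corollary 9 gives $\rho_t\to0$ almost surely. Then (15) gives $\mu_t\to0$, that is, $B_t\to H$. ∎

### C.2 Proof of Theorem 2

Fix $\sigma'\in(\sigma,h_{\min})$. By (7) and (8), there is $\delta_1>0$ such that, whenever $\|\theta_t\|$, $\|E_t\|$ and $|\eta_t-1|$ are below $\delta_1$,

$$B_t\succeq\sigma'I,\qquad\|\theta_{t+1}\|\le\tfrac12\|\theta_t\|,\qquad\|E_{t+1}\|\le\|E_t\|+C(\|\theta_t\|+|\eta_t-1|).$$

For small $\delta$ in (4), induction keeps the run in this region. It then either stops at $0$ or is regular. Corollary 9 proves the assertion for model (II).

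If $f$ is analytic, the step map with unit stepsize is analytic on the connected open set

$$\{0<\|\theta\|<\delta_1,\ \|E\|<\delta_1\}.$$

At the stall (9) with small $\rho$, all eigenvalues listed in Lemma 7 are nonzero. So the derivative of $F$ is invertible there, and also at nearby states with $r>0$. The Jacobian determinant is thus a nonzero analytic function and vanishes only on a null set. Consequently, each step preserves absolute continuity, and Corollary 9 applies in model (I). ∎

## D Details of the Examples

In D.1 and D.2 the stepsize is $1$, and we use (16) and (17). We also need the identities

$$\langle e^+,w\rangle=0,\qquad w_i^+=w_i(D_i-h_i)^2/(D_i^+)^2. \tag{18}$$

### D.1 Attracting States

For $n=2$, the map (16) acts on the variables $(b_1,b_2,w_1/w_2)$. Consider a fixed point with

$$e_1>0>e_2,\qquad\lambda=0,\qquad\mu_1=-\mu_2=\rho\in(0,1),\qquad b_1>\sigma,\qquad|b_2|\ne\sigma.$$

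Define

$$X=\log\Big(-\frac{e_1w_1}{e_2w_2}\Big),\qquad Y=\log\frac{\mu_1^2}{\mu_2^2}.$$

These functions have independent differentials, and all nearby points with $X=Y=0$ are fixed.

To first order, one step changes $\log|e_1|$ by $-\pi_1X$ and $\log|e_2|$ by $\pi_2X$. The changes in $\log D_i$ and $\log|\mu_i|$ are, respectively, $\kappa_i\mu_i$ and $\kappa_i(1-\mu_i)$ times the change in $\log|e_i|$. Finally, $\log(g_1^2/g_2^2)$ changes by $Y$. Therefore, up to $O(X^2+Y^2)$,

$$X^+=2\sum_i\pi_i\kappa_i\mu_i\,X+Y,\qquad Y^+=Y-2\sum_i\pi_i\kappa_i(1-\mu_i)\,X.$$

This linear map has

$$\text{trace}=1+2\sum_i\pi_i\kappa_i\mu_i,\qquad\det=2\sum_i\pi_i\kappa_i. \tag{19}$$

**Lemma 10.** *Suppose both of its eigenvalues have modulus less than one. Add $n-2$ coordinates with $h_i\ge h_2>\sigma$. For small $\delta$, start with $(b_1,b_2,w_1/w_2)$ within $\delta$ of the fixed point, and with $|e_i|<\delta$ and $w_i/w_1<\delta$ for $i\ge3$. Then $b_t$ converges to a limit $b_\infty$ within $C\delta$ of its initial value, and $\rho_t\to|\mu_2(b_\infty)|$. The constants do not depend on $h_3,\dots,h_n$.*

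*Proof.* Put $\omega=\sum_{i\ge3}w_i/w_1$. In a small fixed neighborhood, (18) gives $w_i^+\le w_ie_i^2/\sigma^2$ for $i\ge3$, while $w_1^+/w_1$ is close to $\rho^2$. So in a suitable norm on $\mathbb R^2$ there is $\chi<1$ with

$$\|(X^+,Y^+)\|\le\chi\|(X,Y)\|+C\omega,\qquad\omega^+\le\omega/2,\qquad\|b^+-b\|\le C(|X|+\omega).$$

Summing geometric series shows that the run stays in the neighborhood and that $b_t$ has total variation at most $C\delta$. Since $Y\to0$ and $\omega\to0$, the assertion about $\rho_t$ follows. ∎

### D.2 Proof of Theorem 3

*Part (a).* Label the coordinates so that $h_2=h_{\min}$. Set $\rho=h_2/\sigma-1\in(0,1)$ and $b_1=h_1/(1-\rho)$. Since

$$e_1=\rho b_1>\rho\sigma=h_2-\sigma,$$

we can choose $b_2$ slightly below $\sigma$ with $e_1>|e_2|$. Choose $w$ so that $\lambda=0$. Then $\pi_1<1/2$ and $\kappa=(1,0)$. By (19),

$$0<\det=2\pi_1<1,\qquad0<\text{trace}=1+2\pi_1\rho<1+\det.$$

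Both eigenvalues lie inside the unit circle. Lemma 10 applies, and $|\mu_2|=\rho$ throughout the run.

*Part (b).* After normalization, $\sigma\le10$. Consider

$$h=(27,20),\qquad b^*=(36,-16),\qquad w_1/w_2=4,\quad\text{that is,}\quad g_1^2/g_2^2=81/4. \tag{20}$$

Here $e=(9,-36)$, $\mu=(1/4,-1/4)$, $\pi=(16/17,1/17)$ and $\kappa=(1,-9)$. By (19), the trace is $59/34$ and the determinant is $14/17$. The eigenvalues are nonreal, with modulus $\sqrt{14/17}<1$, so Lemma 10 applies. It remains to reach this state from $B_0=0$.

*Step 1: the effect of a stiff coordinate.* Suppose one coordinate has curvature $\Lambda\to\infty$, with

$$b/\Lambda\to q\ge0,\qquad q\ne1,\qquad w/\Lambda\to\omega>0,$$

while the pairs $(b_i,w_i)$ of the other coordinates are fixed.

In the first step, $\lambda\to(q-1)/\omega$. By (18), the stiff coordinate then has $e=O(1/\Lambda)$ and $w\sim\omega(q-1)^2\Lambda$. In the second step, $\lambda=O(\Lambda^{-2})$, and afterwards the stiff coordinate has $e=O(1/\Lambda)$ and $w=O(\Lambda^{-3})$. Thus it prescribes one correction to the other coordinates and then becomes negligible.

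*Step 2: two stiff coordinates.* Choose $\theta_0$ so that $w_0=(a_1,a_2,a_3,\Lambda')$, where $a_1>36$, $a_2>20$ and $a_3=q\Lambda$ with $q\ge2$. Let $\Lambda'\to\infty$. By Step 1, the first two values of $\lambda$ tend to $-1$ and $0$. At time $2$, the first three coordinates therefore tend to

$$b_i=a_i,\qquad w_i=\bar w_i:=\frac{(h_i-\sigma)^2(a_i-h_i)^2}{a_i^3}.$$

Now let $\Lambda\to\infty$ in this three-dimensional state. Step 1 applies with $\omega=(q-1)^2/q^3$, so the next two values of $\lambda$ tend to $\bar\lambda=q^3/(q-1)$ and $0$. At time $3$, for $i=1,2$,

$$b_i\to a_i-\bar\lambda\bar w_i,\qquad g_i^2\to(a_i-h_i)^2\bar w_i.$$

This is the state (20) provided that

$$(a_1-36)(a_1-27)^2=\tfrac{81}{4}(a_2+16)(a_2-20)^2 \tag{21}$$

and $\bar\lambda=\bar\lambda_1=\bar\lambda_2$, where

$$\bar\lambda_i=\frac{(a_i-b_i^*)\,a_i^3}{(h_i-\sigma)^2(a_i-h_i)^2}.$$

*Step 3: solving the equations.* For each $a_2>20$, equation (21) determines $a_1>36$ continuously. As $a_2\downarrow20$, the ratio $\bar\lambda_1/\bar\lambda_2$ tends to $0$. As $a_2\to\infty$, it tends to

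$$\Big(\frac{81}{4}\Big)^{2/3}\Big(\frac{20-\sigma}{27-\sigma}\Big)^2>7\cdot\frac{100}{289}>1.$$

Hence $\bar\lambda_1=\bar\lambda_2$ for some $a_2$. The common value is at least $a_2^4/(400(a_2-20)^2)\ge16$, so it equals $q^3/(q-1)$ for some $q\ge2$.

Fix these $a_1,a_2,q$. Choose $\Lambda$ large, and then $\Lambda'$ large. At time $4$, the first two coordinates are as close to (20) as we wish, and $e_i$ and $w_i$ are as small as we wish for $i=3,4$. The hypotheses of Lemma 10 therefore hold at time $4$. They are open conditions and the first four steps are continuous, so they hold for all nearby $\theta_0$. ∎

### D.3 Proof of Proposition 4

Suppose $B_t\to H$. Then $D_t=B_t$ for large $t$, and $g_{t+1}-g_t=-(I+o(1))m_t$. Substituting $g_{t+1}=(m_{t+1}-\beta_tm_t)/(1-\beta_t)$ gives

$$m_{t+2}=2\beta m_{t+1}-\beta m_t+o(\|m_t\|+\|m_{t+1}\|). \tag{22}$$

The scalar in the update (1) is now $d_t^Ty_t+d_t^TB_td_t=d_t^Tm_{t+1}$. Since $B_{t+1}-B_t\to0$, it is $o(\|d_t\|^2)$. Hence

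$$m_t^TH^{-1}m_{t+1}=o(\|m_t\|^2+\|m_{t+1}\|^2).$$

Multiply (22) by $m_{t+1}^TH^{-1}$, and use this estimate at times $t$ and $t+1$. Since $\beta>0$, we obtain $\|m_{t+1}\|=o(\|m_t\|)$. But then (22) gives $\beta\|m_t\|=o(\|m_t\|)$, a contradiction. ∎
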